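# The Number of Routes in Stable User-Equilibrium Route Flow Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum entropy user equilibrium (MEUE) route flow is stable under perturbations of the inputs, but it may use exponentially many routes. This paper asks how many routes stability requires. Consider one origin-destination pair whose flow is acyclic and occupies at most $m$ links. Require its route flows to change by at most $L\ge 2$ times the change in its link flows, in the $\ell_1$ norm. We show that the number of routes needed, in the worst case over all networks, lies between $2^{\lfloor m/(3L)\rfloor}$ and $m^{O(1+m/L)}$. For rules that ignore unused links and see only the order of the others, the lower bound holds on networks with $O(m)$ links. For arbitrary rules it holds on networks with very many unused links. That restriction is necessary: on a network with $\alpha$ links, $O_\varepsilon(m^7(m+\ln\alpha))$ routes suffice to match the stability of the MEUE route flow up to an additive $\varepsilon$ in the constant. These two upper bounds are existence results.

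**Keywords:** traffic assignment; stability; sparsity; maximum entropy; flow decomposition

## 1 Introduction

Under standard assumptions, a user equilibrium (UE) traffic assignment problem determines the flow on every link but not the flow on every route. An analyst who needs route flows must select them, and scenario comparisons are meaningful only if the selection reacts mildly to mild changes in the data. Lu & Nie (2010) proved that the *maximum entropy user equilibrium* (MEUE) route flow is a continuous function of the demand and the cost parameters. They also observed large jumps in the output of a route-based algorithm, and connected the arbitrariness of such algorithms with the small route sets on which they operate. Bar-Gera, Boyce & Nie (2012) compare the route flows of different algorithms on a large network.

The stability of the MEUE route flow has a price. If the travelers of an origin-destination (OD) pair occupy $m$ links, their flow can be carried by $m$ routes (Ford & Fulkerson 1962). The MEUE route flow uses every route that can be formed from those links, and there may be exponentially many. It is natural to ask whether the result of Lu and Nie can be improved to a selection that is both stable and *sparse*.

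If stability means only continuity, it can, by the northwest corner rule described in Section 3.1. However, that rule may reroute every traveler when a small fraction of them change one link. We therefore measure stability by a constant. A rule that turns the link flows of an OD pair into route flows is *$L$-stable* if the total absolute change in route flows is at most $L$ times the total absolute change in those link flows. This isolates the instability caused by the selection from that of the link flows. The maximum entropy rule is 2-stable, and the northwest corner rule is $2m$-stable.

Quantitative stability of maximum entropy distributions was studied by Straszak & Vishnoi (2019), and Lipschitz continuous randomized algorithms for graph problems by Kumabe & Yoshida (2023). Neither addresses the support size needed to reproduce given link flows exactly. The closest lower bound we know is that of Berger, Kuszmaul, Polak, Tidor & Wein (2022), who showed that a memoryless assignment of workers to tasks cannot have constant switching cost. Their assignments correspond to integral flows on a network with two stages. We are not aware of an earlier bound relating the stability of route flows to the number of routes.

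This paper has three aims: 1) to prove that $L$-stability can force $2^{\lfloor m/(3L)\rfloor}$ routes; 2) to show that the stability of the MEUE route flow can nevertheless be almost matched with a number of routes polynomial in $m$ and in the logarithm of the network size; and 3) to show that, among bounds independent of the network size, the exponent $m/L$ is correct up to a factor $O(\ln m)$ for $2\le L\le m$. The upper bounds allow any network topology, provided that all simple paths are admitted as routes and the flows are acyclic, as they are at a UE with positive costs.

Section 2 shows the conflict on a small network. Section 3 contains the theorems and their proofs, and Section 4 returns to the example.

## 2 An illustrative example

### 2.1 Justification

A *corridor* with $n$ stages and width $W$ has nodes $0,1,\dots,n$ and $W$ numbered parallel links from each node to the next. Its only OD pair is $(0,n)$. Link flows fix how travelers divide within each stage, but say nothing about how their choices at different stages are related. A corridor thus presents the selection problem with no interaction between OD pairs.

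### 2.2 Results

Take two stages of width five, a demand of 4,000, and link costs $u_a+x_a/1000$. In the base scenario, $u_a=1$ on links 1–4 of each stage and $u_a=3$ on link 5. Links 1–4 then carry 1,000 travelers each. In the perturbed scenario, links 1 and 5 of the first stage exchange their parameters, so a quarter of the travelers must move.

Table 1 compares three rules. The northwest corner rule matches the used links of the two stages in numerical order. The block rule matches the first two used links of one stage with the first two of the other, does the same for the last two, and divides flow evenly within each block.

*Table 1: Three selections of UE route flows*

| Rule | Base routes | Perturbed routes | Flow per route | Rerouted |
|---|---|---|---|---|
| Northwest corner | (1,1), (2,2), (3,3), (4,4) | (2,1), (3,2), (4,3), (5,4) | 1,000 | 100% |
| Block | {1,2}×{1,2}, {3,4}×{3,4} | {2,3}×{1,2}, {4,5}×{3,4} | 500 | 50% |
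| MEUE | {1,…,4}×{1,…,4} | {2,…,5}×{1,…,4} | 250 | 25% |

The sparser rules reroute more travelers. For these two scenarios there is an obvious remedy: keep routes (2,2), (3,3) and (4,4), and replace (1,1) by (5,1). A selection, however, must assign one route flow to each scenario without knowing which scenario it will be compared with. Theorem 3 shows that on a wide corridor such remedies cannot all be made consistently.

## 3 Stability analysis

Lemmas 1 and 2 treat the northwest corner and maximum entropy rules. Theorem 3 gives the lower bound, and Corollary 4 restates it for perturbations of the costs. Theorem 5 constructs sparse stable decompositions, and Corollary 6 applies them to general UE problems. Theorem 8 gives the tradeoff when the network size is unrestricted.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $s_+=\max\{s,0\}$.

### 3.1 Notation and two basic decompositions

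Consider a directed network with $\alpha$ links, listed in a fixed order. Parallel links and cycles are allowed. Fix an OD pair $(o,t)$ with $o\ne t$. Its routes are all simple paths from $o$ to $t$, and $\Delta$ is the link-route incidence matrix.

A link $a$ is *used* by $y\in\mathbb R^\alpha_+$ if $y_a>0$. We call $y$ a *flow* if it is conserved at every node other than $o$ and $t$, uses no link entering $o$ or leaving $t$, and its used links contain no directed cycle. Let $Y_m$ be the set of flows that use at most $m$ links. Write $y(v)$ for the flow entering node $v$, and $\mathcal P(y)$ for the set of routes consisting of used links. For $y\in Y_m$ we have $|\mathcal P(y)|\le 2^m$.

A *decomposition* on a set $Y$ of flows assigns to each $y\in Y$ a nonnegative route flow $\Phi(y)$ with $\Delta\Phi(y)=y$. It *uses at most $N$ routes* if each $\Phi(y)$ has at most $N$ positive entries. It is *$L$-stable* if
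$$\|\Phi(y)-\Phi(y')\|\le L\|y-y'\|\qquad\text{for all } y,y'\in Y .$$

The first lemma concerns the northwest corner rule, which in this generality is the decomposition of Danilov, Karzanov & Koshevoy (2012).

**Lemma 1.** *There is a $2m$-stable decomposition $T$ on $Y_m$ that uses at most $m$ routes.*

*Proof.* Represent link $a$ by the interval $[0,y_a)$. At each node other than $o$ and $t$, place the incoming intervals end to end in order, do the same with the outgoing intervals, and identify the two results. Since the used links are acyclic, each point of each interval lies on a unique trajectory from $o$ to $t$. Let $T_p(y)$ be the measure of the trajectories that follow route $p$. Then $\Delta T(y)=y$.

Let $p=(a_1,\dots,a_k)$. Put $s_1=0$. At the node between $a_i$ and $a_{i+1}$, let $s_{i+1}-s_i$ be the flow on outgoing links that precede $a_{i+1}$ in the order, minus the flow on incoming links that precede $a_i$. The point $\tau$ of link $a_1$ follows $p$ exactly when $0\le\tau-s_i<y_{a_i}$ for all $i$. Hence
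$$T_p(y)=\Big(\min_{i,j}\,(s_i-s_j+y_{a_i})\Big)_+ .$$
Because $p$ is simple, each linear form in this minimum has coefficients in $\{-1,0,1\}$. Thus $|T_p(y)-T_p(y')|\le\|y-y'\|$.

If $T_p(y)>0$, the trajectory with $\tau=\max_j s_j$ follows $p$ and passes through the point $0$ of a used link. There are at most $m$ such trajectories, so $T$ uses at most $m$ routes. Summing over the at most $2m$ routes used by $T(y)$ or $T(y')$ proves stability. □

For $p\in\mathcal P(y)$, define
$$M_p(y)=\frac{\prod_{a\in p}y_a}{\prod_{v\in p}y(v)},\tag{1}$$
where $v\in p$ ranges over the interior nodes of $p$. Put $M_p(y)=0$ for other routes. This is the decomposition in which travelers at each node choose an outgoing link in proportion to its flow. Its entropy property is known (Akamatsu 1997, Bar-Gera & Boyce 1999).

**Lemma 2.** *Among nonnegative route flows $q$ with $\Delta q=y$, the unique maximizer of entropy is $M(y)$. The decomposition $M$ is 2-stable on the set of all flows.*

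*Proof.* For each such $q$, the sum $\sum_p q_p\ln M_p(y)$ equals $\sum_a y_a\ln y_a-\sum_{v\ne o,t} y(v)\ln y(v)$, which does not depend on $q$. Therefore
$$\sum_p q_p\ln q_p-\sum_p M_p\ln M_p=\sum_p q_p\ln(q_p/M_p)\ge0,$$
with equality only for $q=M$.

Given $y$ and $y'$, define $\mu_p$ on $\mathcal P(y)\cap\mathcal P(y')$ by (1), with $\min\{y_a,y'_a\}$ in the numerator and $\max\{y(v),y'(v)\}$ in the denominator. Put $\mu_p=0$ elsewhere. Then $\mu\le M(y)$ and $\mu\le M(y')$. The inequality $1-\prod_i b_i\le\sum_i(1-b_i)$ for $b_i\in[0,1]$ gives
$$\|M(y)-\mu\|\le\sum_a(y_a-y'_a)_+ +\sum_v\big(y'(v)-y(v)\big)_+ .$$
Add the symmetric inequality and use $\sum_v|y(v)-y'(v)|\le\|y-y'\|$. □

### 3.2 A lower bound on the number of routes

Consider a corridor with $n$ stages, width $W$ and unit demand. A *$k$-scenario* is a tuple $A=(A_1,\dots,A_n)$, where $A_i$ is a set of $k$ links of stage $i$. Its flow $y^A\in Y_{kn}$ equals $1/k$ on these links and zero elsewhere. Two scenarios are *adjacent* if one is obtained from the other by replacing a single link. Their flows are then at distance $2/k$.

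Identify $(r_1,\dots,r_n)\in\{1,\dots,k\}^n$ with the route that takes the $r_i$-th link of $A_i$ at each stage $i$. A decomposition $\Phi$ then turns $\Phi(y^A)$ into a probability distribution $P_A$ on $\{1,\dots,k\}^n$. We call $\Phi$ *order-based* if $P_A$ does not depend on $A$. This holds for any deterministic procedure whose result is unaffected by deleting the unused links and renumbering the others consecutively.

For other decompositions we use the product Ramsey theorem (Graham, Rothschild & Spencer 1990, Section 5.1). Given $n$, $k$ and a finite number of colors, it provides a $W$ with the following property. For every coloring of the $k$-scenarios there are sets $H_i$ of $k+1$ links of stage $i$ such that all scenarios with $A_i\subset H_i$ for every $i$ have the same color.

The idea of applying Ramsey's theorem and then shifting a set by one position is taken from Berger et al. (2022). We combine it with an entropy argument of the kind used to prove the inequality of Loomis & Whitney (1949), which makes the effects of the stages multiply.

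**Theorem 3.** *Let $n\ge1$, $k\ge2$, $0<\rho<1$ and $\gamma>0$. There is a width $W$ for which the following holds. Suppose that a decomposition $\Phi$ of the $k$-scenario flows reroutes at most a fraction $\rho$ of the travelers between adjacent scenarios, that is,*
$$\|\Phi(y^A)-\Phi(y^{A'})\|\le2\rho\qquad\text{whenever $A$ and $A'$ are adjacent.}\tag{2}$$
*Then for some $A$, the route flow $\Phi(y^A)$ has at least $\rho^{-n}$ positive entries and entropy at least $n\ln(1/(\rho+\gamma))$. For order-based decompositions, the conclusion holds with $W=k+1$ and $\gamma=0$.*

*Proof.* Decreasing $\gamma$ if necessary, assume that
$$(\rho+\gamma)^{-n}>\lceil\rho^{-n}\rceil-1.\tag{3}$$
Partition the probability distributions on $\{1,\dots,k\}^n$ into finitely many sets of diameter at most $2\gamma$. Color each scenario $A$ by the set containing $P_A$. The number of colors does not depend on $W$ or $\Phi$, so the product Ramsey theorem supplies $W$ and $H_1,\dots,H_n$. In the order-based case, take $W=k+1$ and $\gamma=0$, and let $H_i$ be the whole of stage $i$.

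Renumber the links of each $H_i$ as $1,\dots,k+1$, preserving their order. Let $A$ use links $1,\dots,k$ at every stage. Let $A^i$ agree with $A$ except that it uses links $2,\dots,k+1$ at stage $i$. Put $P=P_A$, and extend all distributions by zero to $\mathbb Z^n$.

The flow on route $r$ is $P(r)$ under $A$ and $P_{A^i}(r-e_i)$ under $A^i$, where $e_i$ is the $i$-th unit vector. These two scenarios are adjacent and have the same color. Hence
$$\sum_{r\in\mathbb Z^n}|P(r)-P(r-e_i)|\le2(\rho+\gamma).$$
Along any line $\Gamma$ parallel to $e_i$, the function $P$ rises from zero to its maximum and returns to zero. Summing over these lines gives
$$\sum_\Gamma\max_\Gamma P\le\rho+\gamma .\tag{4}$$

Let $X$ have distribution $P$, and let $X_{-i}$ denote its coordinates other than $X_i$. Write $\mathsf H$ for entropy. By Jensen's inequality and (4), with the sum taken over lines of positive probability,
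$$\mathsf H(X_i\mid X_{-i})\ \ge\ -\sum_\Gamma P(\Gamma)\ln\frac{\max_\Gamma P}{P(\Gamma)}\ \ge\ -\ln(\rho+\gamma).$$
Conditioning does not increase entropy, so the chain rule yields
$$\mathsf H(X)\ge\sum_i\mathsf H(X_i\mid X_{-i})\ge -n\ln(\rho+\gamma).$$
The support of $P$ has at least $e^{\mathsf H(X)}\ge(\rho+\gamma)^{-n}$ points. Its size is an integer, so by (3) it is at least $\rho^{-n}$. □

The theorem needs no Lipschitz assumption. A rule that uses at most $N$ routes on these corridors must reroute a fraction at least $N^{-1/n}$ of the travelers between some two adjacent scenarios. Fix $k$, however large, and let $n$ grow. If $N$ is subexponential in the number $kn$ of used links, that fraction tends to one, although only a fraction $1/k$ needs to move.

**Corollary 4.** *Let $n\ge1$, $k\ge2$ and $1\le L<k$. There is a corridor with unit demand, link costs $u_a+x_a$ and a convex parameter set $U$ with the following property. Every selection $q(u)$ of UE route flows satisfying $\|q(u)-q(u')\|\le L\|u-u'\|$ on $U$ uses at least $(k/L)^n$ routes at some $u$ for which only $kn$ links carry flow. The MEUE route flow satisfies the inequality with $L=1$.*

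*Proof.* Take the corridor of Theorem 3 with $\rho=L/k$. Let $U$ consist of the vectors $u_a=2-y_a$, where $y$ is a flow with unit demand. Under this parameter, $y$ gives every link the cost 2, so it is the unique UE link flow. Since $\|u-u'\|=\|y-y'\|$, the selection satisfies (2).

By Lemma 2, the MEUE route flow is the product of the distributions that $y$ defines on the stages. The distance between two product distributions is at most the sum of the distances between their factors. □

### 3.3 Sparse decompositions on a given network

The width in Theorem 3 is enormous unless the rule is order-based. The next theorem shows that it has to be. It is stated for colored links because Section 3.4 needs that form.

The proof samples routes by importance, as in graph sparsification and sensitivity sampling (Benczúr & Karger 2015, Langberg & Schulman 2010). One sample serves all inputs, as in coordinated survey sampling (Brewer, Early & Joyce 1972). The additional difficulty here is to control differences between arbitrarily close flows while reproducing every link flow exactly, however small.

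We use the following form of Warren's (1968) theorem; see Matoušek (2002, Theorem 6.2.1). If $s\ge\nu\ge2$, then $s$ real polynomials of degree at most $D$ in $\nu$ variables take at most $(50Ds/\nu)^\nu$ sign vectors in $\{-,0,+\}^s$.

**Theorem 5.** *For each $\varepsilon\in(0,1]$ there is a constant $C(\varepsilon)$ with the following property. Color the links of a network with $\lambda$ colors, and let $Y^*$ consist of the flows in $Y_m$ whose used links have distinct colors. There is a decomposition $\Phi$ on $Y^*$ that uses at most $C(\varepsilon)m^7(m+\ln\lambda)$ routes and satisfies*
$$\|\Phi(y)-\Phi(y')\|\le\|M(y)-M(y')\|+\varepsilon\|y-y'\|\qquad\text{for all }y,y'\in Y^*.\tag{5}$$
*In particular, every network has a $(2+\varepsilon)$-stable decomposition on $Y_m$ that uses at most $C(\varepsilon)m^7(m+\ln\alpha)$ routes.*

*Proof.* The last assertion follows from Lemma 2 by giving each link its own color. For the first, put
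$$c=\frac\varepsilon4,\qquad R=e^{1/c},\qquad \eta=\frac{\varepsilon}{14m^2},\qquad \beta=\frac{\eta}{24R},$$
and let $K$ be a positive integer to be chosen in Step 3.

*Step 1: an integral representation of $M$.* Define $\psi(r)=c\min\{(r-1)_+,R-1\}$ for $r>0$. Then $0\le\psi\le R$, and $\psi$ is $R$-Lipschitz as a function of $\ln r$. Direct integration gives
$$\int_0^\infty\frac{\psi(r)}{r^2}\,dr=1,\qquad\int_0^\infty\frac{|\psi(r)-r\psi'(r)|}{r^2}\,dr=2c\Big(1-\frac1R\Big)\le2c.\tag{6}$$
Let $h_p(y)=\min_{a\in p}y_a$. For $p\in\mathcal P(y)$ and $\xi>0$, put
$$\pi_p(y)=\frac{KM_p(y)}{h_p(y)},\qquad g_y(p,\xi)=\frac{h_p(y)}K\,\psi\Big(\frac{\pi_p(y)}\xi\Big).$$
For other routes put $\pi_p(y)=0$ and $g_y(p,\xi)=0$. By (6),
$$\int_0^\infty g_y(p,\xi)\,d\xi=M_p(y).\tag{7}$$
Moreover, $g_y(p,\xi)>0$ exactly when $\xi<\pi_p(y)$. Since $\Delta M(y)=y$,
$$\pi_p(y)\le K,\qquad\sum_p\pi_p(y)\le K\sum_{a:\,y_a>0}\ \sum_{p\ni a}\frac{M_p(y)}{y_a}\le Km.\tag{8}$$

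*Step 2: differences.* Let $y\ne y'$ and $\kappa=\|y-y'\|$. We claim that
$$K|g_y(p,\xi)-g_{y'}(p,\xi)|\le4R\kappa,\tag{9}$$
$$\sum_p\int_0^\infty|g_y(p,\xi)-g_{y'}(p,\xi)|\,d\xi\le\|M(y)-M(y')\|+2c\kappa.\tag{10}$$
Fix $p$, and write $q,q'$ for the two values of $M_p$ and $h,h'$ for those of $h_p$. Note that $|h-h'|\le\kappa$.

For (9), assume $h'\le h$. If $h'=0$, the left side is at most $Rh\le R\kappa$. Otherwise every link flow and node flow in (1) is at least $h'$, for both $y$ and $y'$. Hence $|\ln(q/q')|\le2\kappa/h'$ and $\ln(h/h')\le\kappa/h'$. The logarithms of the two arguments of $\psi$ thus differ by at most $3\kappa/h'$. The left side of (9) is at most $R(h-h')+h'R\cdot3\kappa/h'\le4R\kappa$.

For (10), assume instead $q'\le q$. If $q'=0$, route $p$ contributes $q$ by (7). Otherwise, regard $g=(h/K)\psi(Kq/(\xi h))$ as a function of independent variables $q$ and $h$. It is nondecreasing in $q$ and has integral $q$ over $\xi$, so changing $q$ to $q'$ contributes exactly $q-q'$. Next, $\partial g/\partial h=(\psi(r)-r\psi'(r))/K$ with $r=Kq'/(\xi h)$, so (6) gives $\int|\partial g/\partial h|\,d\xi\le2cq'/h$. Route $p$ therefore contributes at most
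$$|q-q'|+2c\min\{q,q'\}\,|\ln(h/h')|.$$
Now $|\ln(h/h')|\le\sum_{a\in p}|\ln(y_a/y'_a)|$. Summed over routes, the second terms are at most
$$2c\sum_{a:\,y_a,y'_a>0}\min\{y_a,y'_a\}\,|\ln(y_a/y'_a)|\le2c\kappa .$$
This proves (10).

*Step 3: one sample for all flows.* Let $\delta=2^{-m}$ and $\Xi=\{\delta,2\delta,\dots,K\}$. Let $G$ be the finite set of pairs $(\sigma,\xi)$, where $\sigma$ is a sequence of at most $m$ colors and $\xi\in\Xi$. Form $Z\subset G$ by including each pair independently with probability $\delta$. Call $(p,\xi)$ *sampled* if $(\sigma(p),\xi)\in Z$, where $\sigma(p)$ is the color sequence of $p$.

For distinct $y,y'\in Y^*$, consider the *test functions* of $(p,\xi)$
$$\mathbf 1[g_y>0],\qquad\frac{K\,\mathbf 1[a\in p]\,g_y}{y_a},\qquad\frac{K|g_y-g_{y'}|}\kappa,\qquad\frac{K\,\mathbf 1[a\in p]\,(g_y-g_{y'})}\kappa .\tag{11}$$
In the second, $a$ is any link used by $y$. In the fourth, it is any link used by $y$ or $y'$. By Step 1 and (9), each test function $F$ satisfies $|F|\le4R$. We show that $K$ and $Z$ can be chosen so that, for all $y$, $y'$ and $F$,
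$$\Big|\sum_{(p,\xi)\text{ sampled}}F(p,\xi)-\sum_p\int_0^\infty F(p,\xi)\,d\xi\Big|\le\eta K.\tag{12}$$

For $\tau>0$, split each level set $\{F>\tau\}$ or $\{-F>\tau\}$ into two parts, according to whether $p\in\mathcal P(y)$ or $p\in\mathcal P(y')\setminus\mathcal P(y)$. The map $\sigma$ is injective on each of these two sets of routes. The points of a part with $\xi\in\Xi$ can therefore be identified with a subset of $G$. Let $\mathcal S$ be the family of all subsets arising in this way. By (8), $\delta|S|\le2Km$ for each $S\in\mathcal S$.

To count $\mathcal S$, first fix the isomorphism type of the graph of links used by $y$ or $y'$. The type records $o$ and $t$, the colors, and which of the two flows use each link. There are at most $2m$ links, so there are $(2m\lambda)^{O(m)}$ types.

For a fixed type, the variables are $\tau$ and at most $2m$ positive link flows. There are at most $2^{m+1}$ routes, $2^mK$ values of $\xi$ and $O(m)$ test functions. Each nonzero $M_p$ is a ratio of positive polynomials of degree at most $m$, and each nonzero $h_p$ is one of the variables. The quantity $\kappa$ is one of at most $2^{2m}$ linear forms. Also,
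$$g_y(p,\xi)=c\min\big\{(M_p/\xi-h_p/K)_+,\ (R-1)h_p/K\big\}.$$
List every branch of these minima and absolute values, and clear the positive denominators. All the conditions $\pm F(p,\xi)>\tau$ are then determined by the signs of $2^{O(m)}K$ polynomials of degree $O(m)$. Warren's theorem gives
$$\ln(2|\mathcal S|)\le C_0\,m(m+\ln\lambda+\ln K)\tag{13}$$
for an absolute constant $C_0$.

By Bernstein's inequality, for each $S\in\mathcal S$ the probability that $|S\cap Z|$ differs from $\delta|S|$ by more than $\beta K$ is at most $2\exp(-\beta^2K/(6m))$. Take $K=\lceil C_1m^6(m+\ln\lambda)\rceil$. If $C_1$ is large enough in terms of $\varepsilon$, then $\beta K\ge20$ and $\beta^2K/(6m)$ exceeds the right side of (13). We can thus fix a $Z$ for which every one of these differences is at most $\beta K$.

For fixed $p$, the function $g_y-g_{y'}$ is piecewise affine in $1/\xi$ with at most five pieces. Each level set of a test function therefore consists of at most ten subintervals of $(0,K]$ per route. Its Lebesgue measure differs from $\delta$ times its number of grid points by at most $10\cdot2^{m+1}\delta=20$. Counting both parts, the number of sampled points in a level set differs from its measure by at most $2\beta K+20\le3\beta K$. Finally,
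$$F=\int_0^{4R}\big(\mathbf 1[F>\tau]-\mathbf 1[-F>\tau]\big)\,d\tau,$$
so the left side of (12) is at most $24R\beta K=\eta K$.

*Step 4: restoring the link flows.* Let $V_p(y)$ be the sum of $g_y(p,\xi)$ over those $\xi$ for which $(p,\xi)$ is sampled. Apply (12) to the four functions in (11), using (7), (8) and (10). The first shows that $V(y)$ has at most $2Km$ positive entries. The others give
$$\Delta V(y)\le(1+\eta)y,$$
$$\|V(y)-V(y')\|\le\|M(y)-M(y')\|+(2c+\eta)\kappa,$$
$$\|\Delta V(y)-\Delta V(y')-(y-y')\|\le2m\eta\kappa .$$
Consequently $\bar y=y-(1-\eta)\Delta V(y)$ satisfies $0\le\bar y\le y$ and belongs to $Y_m$. Moreover, $\|\bar y-\bar y'\|\le\eta\kappa+2m\eta\kappa\le3m\eta\kappa$. Define
$$\Phi(y)=(1-\eta)V(y)+T(\bar y).$$
Then $\Delta\Phi(y)=y$. By Lemma 1, $\Phi$ uses at most $2Km+m$ routes, and
$$\|\Phi(y)-\Phi(y')\|\le\|M(y)-M(y')\|+(2c+\eta+6m^2\eta)\kappa .$$
Since $2c+7m^2\eta=\varepsilon$, this proves (5). □

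Now consider a UE problem with any number of OD pairs, demand $d$, and link cost $f(u,x)$ with $u\in U$. Suppose that $f$ is continuous on $U\times\mathbb R^\alpha_+$ and strictly monotone in $x$. Lu & Nie (2010, Corollary 6) proved that the MEUE route flow $q(u,d)$ is then unique and continuous over all $u\in U$ and feasible $d$. Let $y^w(u,d)$ be the link flow that it gives to OD pair $w$. These vectors are the output of select link analysis.

**Corollary 6.** *Suppose that $f$ is positive, continuous and strictly monotone in $x$, and that all simple paths are routes. For each $\varepsilon\in(0,1]$ there is a continuous selection $\tilde q(u,d)$ of UE route flows that uses at most $2C(\varepsilon)\alpha^8$ routes per OD pair, has the same OD link flows $y^w$ as the MEUE route flow, and satisfies*
$$\|\tilde q(u,d)-\tilde q(u',d')\|\le\|q(u,d)-q(u',d')\|+\varepsilon\sum_w\|y^w(u,d)-y^w(u',d')\| .$$

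*Proof.* Each link used by $y^w$ lies on a shortest route of $w$. Since costs are positive, the distance from the origin increases strictly along such a link. Hence $y^w$ is acyclic and belongs to $Y_\alpha$.

Replacing the route flow of $w$ by another one with the same $y^w$ preserves demands and link flows, and hence equilibrium. By Lemma 2, the MEUE route flow of $w$ must therefore be $M(y^w)$. Replace it by $\Phi(y^w)$, where $\Phi$ is given by Theorem 5 with $m=\lambda=\alpha$ and all colors distinct. Summing (5) over $w$ gives the inequality, and continuity follows from that of $q$. □

### 3.4 The tradeoff for networks of unrestricted size

Let $N(m,L)$ be the least $N$ such that every OD pair in every network has an $L$-stable decomposition on $Y_m$ that uses at most $N$ routes. To bound it from above, we must remove the term $\ln\alpha$ from Theorem 5. We do so by recoloring the used links at random, with few possible outcomes and in a way that changes slowly with the flow.

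The construction cuts an ordered set at random leaders, much as a skip list does (Pugh 1990). Fix an integer $\ell\ge1$. Given a set $A$ of at most $m$ links, arrange it in a uniformly random list. Call the first $\lfloor|A|/\ell\rfloor$ entries *leaders*, and number them by their positions in the list.

For $a\in A$, let $b$ be the last leader with $b\le a$ in the fixed order of the links. The *tag* of $a$ is the pair consisting of the number of $b$ and the count of elements of $A$ in $(b,a]$. If there is no such leader, use the number 0 and count all elements up to $a$. The elements of $A$ receive distinct tags in $\{0,\dots,m\}^2$, and the tagging has at most $m^{|A|/\ell}$ outcomes.

**Lemma 7.** *If $a\notin A$ and $|A|<m$, the random taggings of $A$ and $A\cup\{a\}$ can be coupled so that the expected number of elements of $A$ with different tags is at most $2\ell$.*

*Proof.* Let $n=|A|$ and $k=\lfloor n/\ell\rfloor$. Append $a$ to the random list of $A$, and exchange it with the entry at a uniformly random position in $\{1,\dots,n+1\}$. The result is a uniformly random list of $A\cup\{a\}$. Call the elements whose tags refer to a given leader its *block*.

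First keep the number of leaders equal to $k$. Tags can change in only two places. One is the run of consecutive nonleaders of $A$ that follows $a$ in the link order. Any $j$ specified elements are as likely to be all nonleaders as the first $j$ elements are. The expected length of the run is thus at most that of the initial run, which is $(n-k)/(k+1)\le\ell-1$. The other place is the block of a leader displaced by $a$. Each leader is displaced with probability $1/(n+1)$ and the blocks are disjoint, so this contributes at most 1.

If $n+1=\ell(k+1)$, one further leader must be added, which changes only the tags in its own block. By symmetry among the $k+1$ leaders, that block has expected size at most $(n+1)/(k+1)=\ell$. □

The last proof also rounds logarithms with a random offset, a standard device that appears, for example, in Kumabe & Yoshida (2023).

**Theorem 8.** *There is an absolute constant $C$ such that, for all $m\ge2$ and $L\ge2$,*
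$$\max\big\{m,\ 2^{\lfloor m/(3L)\rfloor}\big\}\ \le\ N(m,L)\ \le\ m^{C(1+m/L)} .$$
*Moreover, $N(m,L)=m$ when $L\ge2m$.*

*Proof.* A flow on $m$ parallel links needs $m$ routes, and Lemma 1 then gives the last assertion. For the exponential lower bound, put $k=\lceil2L\rceil\le3L$ and $n=\lfloor m/k\rfloor$. If $n=0$ there is nothing to prove. Otherwise an $L$-stable decomposition on $Y_m$ satisfies (2) with $\rho=1/2$, and Theorem 3 applies.

We turn to the upper bound. For $L<138$ it follows from Lemma 2, since $M$ uses at most $2^m$ routes. Assume $L\ge138$, and put $\ell=\lfloor L/138\rfloor$ and $J=\lceil\ln m\rceil+1$.

Given $y\in Y_m$, draw $\theta$ uniformly from $[0,1)$, and put each used link $a$ in the *class* $\lfloor\ln y_a+\theta\rfloor$. Tag each class independently. A link of class $j$ receives a color with three components:

- the residue of $j$ modulo $J$;
- the rank of $j$, counted from the largest, among the nonempty classes with that residue;
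- its tag within its class.

Used links receive distinct colors from a fixed set of $\lambda\le(m+1)^4$ colors. As $\theta$ varies, each link changes class at most once. The coloring therefore has at most $(m+1)m^{m/\ell}$ outcomes.

Form a new network by replacing each link with $\lambda$ parallel copies, one of each color. Let $\hat y$ be the random flow that places $y_a$ on the copy of $a$ with the color just assigned. Theorem 5 with $\varepsilon=1$ gives a 3-stable decomposition $\hat\Phi$ of all such flows that uses $O(m^8)$ routes. Let $\Phi(y)$ be the expectation of $\hat\Phi(\hat y)$, with parallel copies identified. This is a decomposition on $Y_m$ using $O(m^9)m^{m/\ell}$ routes, which is within the claimed bound.

Identifying copies does not increase distances, and $3\cdot46\ell\le L$. It therefore suffices to couple $\hat y$ and $\hat y'$ so that
$$\mathbb E\|\hat y-\hat y'\|\le46\ell\,\|y-y'\|.\tag{14}$$

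Use the same $\theta$ for both flows, and condition on it. Let $I$ be the set of links that both flows use and place in the same class. Put $B=\sum_{a\notin I}(y_a+y'_a)$. Define the distance between two colorings to be the sum of $\min\{y_a,y'_a\}$ over the links $a\in I$ on which they differ.

The random coloring is defined for any set of at most $m$ links with assigned classes. Starting from the links used by $y$, delete those outside $I$ one at a time. Deleting a link $b$ of class $j$ has two effects.

1. Under the coupling of Lemma 7, at most $2\ell$ tags in class $j$ change in expectation. Each link of that class has $y_a\le e\,y_b$.
2. If the class becomes empty, some classes numbered at most $j-J$ change rank. Their links carry total flow at most $me^{1-J}y_b\le y_b$.

The expected distance caused by the deletion is thus at most $(2e\ell+1)y_b\le7\ell y_b$.

The same argument applies to $y'$, and both sequences of deletions end with the same distribution of colorings of $I$. Composing the couplings gives colorings for $y$ and $y'$ at expected distance at most $7\ell B$. Hence
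$$\mathbb E\big[\|\hat y-\hat y'\|\ \big|\ \theta\big]\le\|y-y'\|+B+14\ell B .$$

A link used by both flows lies outside $I$ with probability $\min\{1,|\ln(y_a/y'_a)|\}$. Its contribution to $\mathbb EB$ is at most
$$|y_a-y'_a|+2\min\{y_a,y'_a\}\,|\ln(y_a/y'_a)|\le3|y_a-y'_a| .$$
A link used by only one flow contributes $|y_a-y'_a|$. Thus $\mathbb EB\le3\|y-y'\|$, and (14) follows from $1+3(14\ell+1)\le46\ell$. □

## 4 Discussion

Extend the example of Section 2 to $n$ stages, still with four of five links used at each stage. By Theorem 3, an order-based rule that reroutes only the necessary quarter of the travelers between adjacent scenarios has entropy $n\ln4$. It must therefore coincide with the MEUE route flow on these scenarios. An order-based rule that reroutes at most half of the travelers needs $2^n$ routes. The block rule, in which half of the travelers keep to the first two used links of every stage and half to the last two, meets this requirement with $2^{n+1}$ routes.

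Theorem 3 is thus a partial converse to the result of Lu and Nie. They showed that maximizing entropy gives stability; on these corridors, stability forces high entropy in some scenario. For sparse order-based rules, instability of the kind seen in Table 1 cannot be removed by better convergence or tie-breaking.

By Theorem 8, a number of routes polynomial in $m$ alone requires a stability constant of order at least $m/\ln m$, so the northwest corner rule is within a logarithmic factor of the best such rule. Corollary 6 shows what becomes possible when the rule may depend on the whole network. It can reproduce the MEUE select link analysis exactly, and the MEUE stability almost exactly, with polynomially many routes.

Two questions remain open. The exponents in Theorem 8 differ by a factor of order $\ln m$. Also, the sample in Theorem 5 is drawn from an exponentially large set, and the polynomial bounding the number of routes has high degree. We have not shown that a selection with these properties can be computed efficiently.
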